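\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}\newcommand{\G}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}\newcommand{\K}{\mathbf{K}}\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\R}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\br}{\mathbf{r}}
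\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{The Optimal Error of Communication-Efficient Approximate Gradient Coding on a Given Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In communication-efficient approximate gradient coding, each data subset is stored at $\gamma$ workers, each worker sends a $1/m$ fraction of a gradient, and a parameter server estimates the full gradient after a fraction $q$ of the workers have failed. Munim and Ramamoorthy gave an encoder for an arbitrary assignment of data to workers, together with a lower bound, but the two can differ by an unbounded factor. We close this gap for every regular assignment in which pairs of workers share little data. The least normalized error of any encoding matrix, under optimal decoding and random stragglers, is shown to be $(1+o(1))\Phi$, where $\Phi$ is the minimum of an explicit trace functional over one unit vector per worker. It is attained by applying a ridge filter to these vectors, separately for each data subset. For block designs with small overlaps and $m=o(\gamma)$, the optimum is asymptotic to $mq/(\gamma(1-q))$, whereas the earlier guarantee has $m-1+q$ in place of $mq$. When $m$ is proportional to $\gamma$, we evaluate the optimum for complete designs and for random assignments. It is given by the Marchenko--Pastur law, and a single encoding matrix attains it for all straggler sets simultaneously.
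\end{abstract}

\section{Introduction}

Models with billions of parameters are trained on clusters, because no single machine can process the data in a reasonable time. In a common architecture, the dataset is split into subsets that are handed out to workers. At each iteration the workers compute gradients on their subsets, and a parameter server (PS) adds up the results and updates the model. Two delays limit the speed of this loop. The PS has to wait for slow or failed workers, called stragglers, and it has to receive a very long vector from every other worker.

Gradient coding \cite{tandon} stores each subset at several workers and uses this redundancy against both delays. With $\gamma$ copies of each subset, messages can be shortened by a factor $m$ while the exact gradient survives any $\gamma-m$ stragglers \cite{yeabbe}. In a large cluster the number of stragglers can be far above $\gamma$, and then only an approximation is possible. Munim and Ramamoorthy \cite{MR} formulated the resulting design problem: the assignment of subsets to workers is given, and one chooses the linear combinations that the workers send.

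We determine the asymptotically optimal error in this problem for all assignments with small pairwise overlaps. This requires both a better construction and a better lower bound than those of \cite{MR}. Table~\ref{tab:main} lists the results.

\begin{table}[t]
\centering
\caption{Leading term of the error divided by $mk$, for straggler fraction $q$ and $\eta=q/(1-q)$. All rows assume the overlap condition \eqref{eq:overlap}.}
\label{tab:main}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcccl}
\toprule
Assignment & Upper bound in \cite{MR} & Lower bound in \cite{MR} & Optimum & Criterion\\
\midrule
Arbitrary & Eq.~\eqref{eq:old} & at most $2/\delta$ & $\Phi_\A(\eta)$ & average\\
Block design, $m=o(\gamma)$ & $\frac{m-1+q}{\gamma(1-q)}$ & $o(m/\gamma)$ & $\frac{mq}{\gamma(1-q)}$ & average, fixed set\\
Complete design, $m\sim\beta\gamma\to\infty$ & $\frac{\beta}{\beta+1-q}$ & $o(1)$ & $\phi_\star$ in \eqref{eq:star} & average, fixed set, worst case\\
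\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:bg} reviews earlier work and states our contributions. Sections~\ref{sec:form} and~\ref{sec:assign} define the model and the assignments of interest. The construction appears in Section~\ref{sec:cons}, and the matching lower bound in Section~\ref{sec:lb}. Section~\ref{sec:eval} evaluates the optimum for specific assignments, and Section~\ref{sec:concl} lists what remains open.

\section{Background, Related Work and Summary of Contributions}
\label{sec:bg}

A system has $n$ workers and $k$ data subsets. Subset $i$ has gradient $\mathbf g_i\in\mathbb R^d$, and the PS wants $\sum_i\mathbf g_i$. The assignment matrix $\A\in\{0,1\}^{k\times n}$ has $\A(i,j)=1$ when worker $j$ holds subset $i$. As in \cite{MR}, all assignments are regular, with row sums $\gamma$ and column sums $\delta$, so $k\gamma=n\delta$. We write $[n]=\{1,\dots,n\}$, and $\cF\subseteq[n]$ for the set of the $n-s$ workers that respond.

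\subsection{Discussion of Related Work}

\noindent{\bf Exact recovery:} The tradeoff $\gamma\ge s+m$ is due to \cite{yeabbe}, and it was extended to arbitrary assignments in \cite{jahani}. The scheme of \cite{kadhe20} combines fractional repetition with a linear code inside each group of workers.

\noindent{\bf Approximate recovery with full-length messages:} For $m=1$ there are constructions from expanders \cite{raviv}, sparse random graphs \cite{charles}, block designs \cite{kadhe19} and sparsified matrices that mimic designs \cite{jiang}. Glasgow and Wootters \cite{GW} showed that unbiased decoders with fixed coefficients have normalized error at least $q/(\gamma(1-q))$ under random stragglers. They also showed that optimal decoding can be exponentially better on suitable assignments. A lower bound for optimal decoding must therefore use some property of $\A$.

\noindent{\bf Approximate recovery with short messages:} The closest work is \cite{MR}. Its main construction stacks $m$ copies of $\A$, each multiplied by a random diagonal matrix. With the best choice of its parameter, \cite[Theorem 1]{MR} states that for each $\cF$ with $\B_\cF^T\B_\cF$ invertible,
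\begin{equation}\label{eq:old}
\E[\Err_\cF(\B)]\le mk-m\one^T\A_\cF\big(\A_\cF^T\A_\cF+(m-1)\delta\I\big)^{-1}\A_\cF^T\one .
\end{equation}
Here $\Err_\cF$ is the least-squares error defined in \eqref{eq:err}, and the subscript $\cF$ selects columns. For $m\ge2$ this bound is positive even without stragglers. A second construction in \cite{MR} is exact without stragglers, but it requires $n=mk$. In the other direction, \cite[Theorem 2]{MR} shows that some $\cF$ has error at least $\max_{u\in[m]}u\min\{k,\lfloor (s+m-u)/\gamma\rfloor\}$. This quantity is at most $2mk/\delta$. We know of no better published bounds in this model. The work \cite{song} shortens messages by quantization, and the protocol of \cite{RMG} tells the workers who has straggled before they encode.

\noindent{\bf Techniques that we borrow:} Computing the coefficients of each subset from a shared random matrix, by a minimum-norm solve, is an idea of \cite{RMG}. We use a regularized form of it without feedback. The step from \eqref{eq:old} to our construction parallels the step from the matched filter to the MMSE receiver in multiuser detection \cite{tse}. Our lower bound starts from the scaling method for the rank of design matrices \cite{BDWY,DGOS}, implemented with a log-determinant potential as in \cite{barthe}. It also uses the leverage-score counting argument of \cite{cohen}. To evaluate the optimum we need an auxiliary extremal property of the Marchenko--Pastur law, of the kind studied in \cite{mourtada,haikin}. We prove the version we need in Appendix~\ref{app:mp} and do not count it among our contributions.

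\subsection{Main contributions}

Our main result is Theorem~\ref{thm:main}. It identifies the optimal average error of \emph{each} assignment that satisfies the overlap condition \eqref{eq:overlap}, up to a factor $1+o(1)$. The lower bound behind it (Theorem~\ref{thm:lb}) holds for every encoding matrix, however badly conditioned. Since it concerns random stragglers, it also applies to the expectation in \eqref{eq:old} and to the worst case.

On the constructive side, Theorem~\ref{thm:ub} gives a one-parameter family of bounds for every assignment, with \eqref{eq:old} as its limiting member. Theorem~\ref{thm:unif} turns the expected guarantee into one that holds for all straggler sets at once. For complete designs and random assignments with $m$ proportional to $\gamma$, these results determine the worst-case optimum as well (Theorem~\ref{thm:mp}).

\section{Problem Formulation}
\label{sec:form}

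Throughout, $2\le m\le\gamma$. Let $\cN_i$ be the set of workers that hold subset $i$. Cut $\mathbf g_i$ into $m$ pieces and make them the columns of $\Z_i\in\mathbb R^{(d/m)\times m}$. An encoder consists of vectors $\bb_{ij}\in\mathbb R^m$, with $\bb_{ij}=\mathbf 0$ for $j\notin\cN_i$, and worker $j$ sends $\sum_i\Z_i\bb_{ij}$. The encoding matrix $\B\in\mathbb R^{mk\times n}$ has $\bb_{ij}$ as its $(i,j)$ block. Up to the order of the rows, this is the model of \cite{MR}.

The PS picks $\R\in\mathbb R^{n\times m}$, whose rows $\br_j^T$ vanish for $j\notin\cF$. It outputs $\Z\B\R$, where $\Z=[\Z_1|\cdots|\Z_k]$. The true gradient is $\Z\F$ with $\F=\one_k\otimes\I_m$. The approximation error is
\begin{equation}\label{eq:err}
\Err_\cF(\B):=\min_\R\|\B\R-\F\|_F^2=\min_\R\sum_{i=1}^k\Big\|\sum_{j\in\cN_i}\bb_{ij}\br_j^T-\I_m\Big\|_F^2\le mk .
\end{equation}

\begin{defn}
For $0<s<n$, with $\cF$ ranging over the sets of size $n-s$, let
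\[
\cE_{\rm avg}:=\inf_\B\frac{\E_\cF\Err_\cF(\B)}{mk},\qquad
\cE_{\rm fix}:=\inf_{\text{random }\B}\max_\cF\frac{\E_\B\Err_\cF(\B)}{mk},\qquad
\cE_{\rm wc}:=\inf_\B\max_\cF\frac{\Err_\cF(\B)}{mk},
\]
where $\cF$ is uniform in the first expression. The encoder may depend on $\A$, $m$ and $s$.
\end{defn}

We have $\cE_{\rm avg}\le\cE_{\rm fix}\le\cE_{\rm wc}$, and \eqref{eq:old} is a statement about $\cE_{\rm fix}$. Put $q=s/n$ and $\eta=q/(1-q)$. We also use the \emph{Bernoulli model}, in which workers straggle independently with probability $q$. In asymptotic statements, $q$ converges to a limit in $(0,1)$, and we keep the names $q$ and $\eta$ for the limits.

\begin{defn}
For unit vectors $\bv_1,\dots,\bv_n\in\mathbb R^m$, let $\bS_i:=\sum_{j\in\cN_i}\bv_j\bv_j^T$. For $t>0$, let
\begin{equation}\label{eq:Phi}
\Phi_\A(t):=\min_{\bv_1,\dots,\bv_n}\frac1{mk}\sum_{i=1}^k\tr(\I+\bS_i/t)^{-1}.
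\end{equation}
Let $\phi(t):=\frac1m\E\tr(\I+\bS_1/t)^{-1}$, where the $\bv_j$ are independent and uniform on the sphere. Let $\phi_0(t):=mt/(\gamma+mt)$.
\end{defn}

The function $\phi$ depends only on $m$ and $\gamma$.

\begin{lemma}\label{lem:basic}
Each $f\in\{\phi_0,\Phi_\A,\phi\}$ is nondecreasing, and $f(t)/t$ is nonincreasing. Moreover $\phi_0\le\Phi_\A\le\phi$. If $\gamma\ge m+2$, then for independent uniform vectors
\begin{equation}\label{eq:wishart}
\frac1m\E\tr\bS_1^{-1}\le\frac m{\gamma-m-1},\qquad \phi(t)\le\frac{mt}{\gamma-m-1+mt}.
\end{equation}
\end{lemma}

\begin{proof}
The monotonicity claims hold for $t\mapsto t/(t+\mu)$ when $\mu\ge0$, and they pass to averages and minima. The eigenvalues of $\bS_i$ have mean $\gamma/m$, so convexity in $\mu$ gives $\phi_0\le\Phi_\A$. A minimum is at most a mean, so $\Phi_\A\le\phi$.

Let $\tau_j$ be independent $\chi^2_m$ variables. Then $\sum_{j\in\cN_1}\tau_j\bv_j\bv_j^T$ is a standard Wishart matrix, whose inverse has mean $\I/(\gamma-m-1)$. The trace of this inverse is convex in $(\tau_j)$. Replacing each $\tau_j$ by its mean $m$ gives the first bound in \eqref{eq:wishart}. The second follows because $t/(t+\mu)$ is increasing and concave in $1/\mu$.
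\end{proof}

\section{Structured Assignment Matrices}
\label{sec:assign}

\begin{defn}[Overlap]
Let $\lambda$ be the largest number of subsets shared by two distinct workers, and let $\theta:=\lambda n/(mk)=\lambda\gamma/(m\delta)$. A sequence of systems has \emph{small overlaps} if
\begin{equation}\label{eq:overlap}
\theta\ln(e\gamma/m)\to0 .
\end{equation}
\end{defn}

Counting the partners of one worker gives $\lambda(n-1)\ge\delta(\gamma-1)$. Hence $\theta\ge(\gamma-1)/n$, and \eqref{eq:overlap} forces $n\to\infty$ and $\gamma=o(n)$.

\begin{defn}[Block designs]
The assignment is a balanced incomplete block design (BIBD) if $\gamma<n$ and every two workers share exactly $\lambda$ subsets. It is the \emph{complete design} if the sets $\cN_i$ are all the $\gamma$-subsets of $[n]$.
\end{defn}

A BIBD has $\A^T\A=(\delta-\lambda)\I+\lambda\one\one^T$ and $\lambda(n-1)=\delta(\gamma-1)$. Thus $\theta=\gamma(\gamma-1)/(m(n-1))$. Condition \eqref{eq:overlap} holds for all BIBDs with fixed $\gamma$ and $n\to\infty$, and for all BIBDs with $\gamma=o(n)$ and $m=\Theta(\gamma)$. It also holds whenever $k\ge n$, $\lambda$ is bounded and $m/\ln\gamma\to\infty$, a case that includes projective planes.

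\begin{defn}[Random assignment]
Suppose that $\gamma$ divides $n$. Take $\delta$ independent uniform permutations of $[n]$, and cut each into $n/\gamma$ consecutive groups of size $\gamma$. These groups are the sets $\cN_i$.
\end{defn}

\section{Construction based on Local Ridge Filters}
\label{sec:cons}

Given unit vectors $\bv_1,\dots,\bv_n$ and $t>0$, set
\begin{equation}\label{eq:cons}
\bb_{ij}=\G_i\bv_j\quad(j\in\cN_i),\qquad \G_i:=(\bS_i+t\I)^{-1}.
\end{equation}
The diagonal construction of \cite{MR} has the form $\bb_{ij}=\bv_j$, up to scaling of the columns. The new ingredient is the filter $\G_i$.

We bound the error using decoders $\br_j=\bx(j)\bv_j$, where $\bx\in\mathbb R^n$ is supported on $\cF$. Let $\X_{ij}:=\G_i\bv_j\bv_j^T$ and $\by:=\bx-\one$. Since $\sum_{j\in\cN_i}\X_{ij}=\I-t\G_i$, the residual of subset $i$ is
\begin{equation}\label{eq:resid}
\sum_{j\in\cN_i}\bx(j)\X_{ij}-\I=\sum_{j\in\cN_i}\by(j)\X_{ij}-t\G_i .
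\end{equation}
Since $\sum_{j\in\cN_i}\|\X_{ij}\|_F^2=\tr(\G_i^2\bS_i)$, we also have
\begin{equation}\label{eq:key}
t^2\|\G_i\|_F^2+t\sum_{j\in\cN_i}\|\X_{ij}\|_F^2=t\tr\G_i=\tr(\I+\bS_i/t)^{-1}.
\end{equation}
The \emph{uniform decoder} takes $\bx(j)=1/(1-q)$ for all $j\in\cF$.

\begin{prop}\label{prop:avg}
For every assignment, $\cE_{\rm avg}\le\Phi_\A(\frac n{n-1}\eta)$. In the Bernoulli model, some $\B$ has $\E_\cF\Err_\cF(\B)\le mk\,\Phi_\A(\eta)$.
\end{prop}

\begin{proof}
Use the uniform decoder, so that each $\by(j)$ has mean $0$ and variance $\eta$. The covariance of $\by$ is $\eta\I$ in the Bernoulli model. For a uniform set of size $n-s$ it is $\frac{n\eta}{n-1}(\I-\one\one^T/n)$. Take $t=\eta$ or $t=\frac n{n-1}\eta$, respectively, so that the covariance is at most $t\I$. The expected squared norm of \eqref{eq:resid} is then at most \eqref{eq:key}. Sum over $i$, with the $\bv_j$ chosen to attain \eqref{eq:Phi}.
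\end{proof}

We next fix $\cF$ and randomize the encoder, which is the setting of \eqref{eq:old}. For independent uniform $\bv_j$ and distinct $j,l\in\cN_i$, define
\[
\omega_1:=\E\tr\X_{ij},\qquad\omega_2:=\E\|\X_{ij}\|_F^2,\qquad\omega_3:=\E\langle\X_{ij},\X_{il}\rangle .
\]
These numbers depend only on $m$, $\gamma$ and $t$.

\begin{thm}\label{thm:ub}
Let $\B$ be given by \eqref{eq:cons} with independent uniform unit vectors. For every assignment and every nonempty $\cF$,
\begin{equation}\label{eq:new}
\E[\Err_\cF(\B)]\le mk-m\one^T\A_\cF\K_t^{-1}\A_\cF^T\one,\qquad
\K_t:=\frac m{\omega_1^2}\Big(\omega_3\A_\cF^T\A_\cF+(\omega_2-\omega_3)\delta\I\Big).
\end{equation}
The matrix $\K_t$ is positive definite. As $t\to\infty$, the bound converges to that of \eqref{eq:old}.
\end{thm}

\begin{proof}
Expand the squared norm of the left side of \eqref{eq:resid} and sum over $i$. This gives
\[
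\E\|\B\R-\F\|_F^2=mk-2\omega_1\one^T\A\bx+\omega_3\|\A\bx\|^2+(\omega_2-\omega_3)\delta\|\bx\|^2 .
\]
The quadratic part is a sum over $i$ of forms in $(\bx(j))_{j\in\cN_i}$. Each of these forms has the two eigenvalues
\begin{equation}\label{eq:eigs}
\omega_2-\omega_3=\tfrac12\E\|\X_{ij}-\X_{il}\|_F^2>0,\qquad
\omega_2+(\gamma-1)\omega_3=\tfrac1\gamma\E\|\G_i\bS_i\|_F^2\in(0,m/\gamma].
\end{equation}
Hence $\K_t\succ0$, and minimizing over $\bx$ supported on $\cF$ gives \eqref{eq:new}. As $t\to\infty$ we have $t\G_i\to\I$ uniformly. Therefore $t\omega_1\to1$, $t^2\omega_2\to1$ and $t^2\omega_3\to\E(\bv_j^T\bv_l)^2=1/m$. It follows that $\K_t\to\A_\cF^T\A_\cF+(m-1)\delta\I$.
\end{proof}

The gain comes from taking $t$ close to $\eta$. For $|\cF|=n-s$, let
\[
\ell(\cF):=\frac1k\sum_{i=1}^k\Big(\frac{|\cN_i\cap\cF|}{(1-q)\gamma}-1\Big)^2 .
\]
This is the normalized error of uniform decoding when full gradients are sent. The uniform decoder has $\by\perp\one$, $\|\by\|^2=n\eta$ and $\ell(\cF)=\|\A\by\|^2/(\gamma^2k)$. Hence, as in \cite{raviv}, $\ell(\cF)\le\eta\sigma_2^2/(\gamma\delta)$, where $\sigma_2$ is the second singular value of $\A$. For a BIBD this is at most $\eta/\gamma$.

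\begin{cor}\label{cor:ub}
Let $\B$ be as in Theorem~\ref{thm:ub}, and let $|\cF|=n-s$.
\begin{enumerate}
\item[(a)] For every assignment, the choice $t=\frac\gamma{\gamma-1}\eta$ gives $\E[\Err_\cF(\B)]\le mk\,(\phi(t)+\ell(\cF))$.
\item[(b)] For every BIBD, the choice $t=\frac n{n-1}\eta$ gives $\E[\Err_\cF(\B)]\le mk\,\phi(t)$.
\end{enumerate}
Both bounds already hold for the uniform decoder.
\end{cor}

\begin{proof}
Expand the right side of \eqref{eq:resid}. The value of $\E\langle\X_{ij},\G_i\rangle$ is the same for all $i$ and $j\in\cN_i$, and $\sum_i\sum_{j\in\cN_i}\by(j)=\delta\one^T\by=0$. So the cross terms cancel, and
\begin{equation}\label{eq:expand}
\E\|\B\R-\F\|_F^2=kt^2\E\|\G_1\|_F^2+\omega_3\|\A\by\|^2+(\omega_2-\omega_3)k\gamma\eta .
\end{equation}
By \eqref{eq:eigs}, $-\omega_2/(\gamma-1)\le\omega_3\le m/\gamma^2$. In case (a), the last two terms of \eqref{eq:expand} are therefore at most $mk\ell(\cF)+kt\gamma\omega_2$. In case (b), $\|\A\by\|^2=(\delta-\lambda)n\eta$, so they sum to
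\[
(\omega_2\delta-\omega_3\lambda)n\eta\le\omega_2\Big(\delta+\frac\lambda{\gamma-1}\Big)n\eta=k\gamma\omega_2\frac{n\eta}{n-1}=kt\gamma\omega_2 .
\]
Finally, $t^2\E\|\G_1\|_F^2+t\gamma\omega_2=m\phi(t)$ by \eqref{eq:key}.
\end{proof}

\begin{remark}
If $\gamma\ge m+2$, one may take $t=0$, and then the encoder does not depend on $s$. By \eqref{eq:resid}, it recovers the exact gradient without stragglers on every assignment. On a BIBD, the calculation above and \eqref{eq:wishart} bound its expected error by $mk\cdot\frac m{\gamma-m-1}\cdot\frac{n\eta}{n-1}$ for every $s$.
\end{remark}

\begin{remark}
A sharper analysis of the diagonal construction cannot give these bounds. Suppose that $\bb_{ij}=\bv_j$ on a BIBD, and let $\V$ have rows $\bv_j^T$, $j\in\cF$. Then $\B_\cF^T\B_\cF=(\delta-\lambda)\I+\lambda\V\V^T$ and $\B_\cF^T\F=\delta\V$. The eigenvalues $\mu_1,\dots,\mu_m$ of $\V^T\V$ sum to $n-s$. By concavity,
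\begin{equation}\label{eq:floor}
\Err_\cF(\B)=mk-\sum_{a=1}^m\frac{\delta^2\mu_a}{\delta-\lambda+\lambda\mu_a}\ge mk-\frac{m\delta^2(n-s)}{m(\delta-\lambda)+\lambda(n-s)} .
\end{equation}
\end{remark}

\begin{example}
The experiments of \cite{MR} use a BIBD with $n=k=31$, $\gamma=\delta=6$ and $\lambda=1$. Let $m=2$ and $s=5$, which is one straggler past the exact-recovery threshold. The bound \eqref{eq:old} is about $11.41$. By \eqref{eq:floor}, every choice of diagonal matrices has error at least $10$. Corollary~\ref{cor:ub}(b) and \eqref{eq:wishart} give an expected error below $7.26$.
\end{example}

\begin{remark}
Take the Bernoulli model, $t=\eta$, independent uniform $\bv_j$ and the uniform decoder. Rotation invariance gives $\E[\G_i\bS_i]=\zeta\I$ with $\zeta=1-\phi(\eta)$, so $\E[\B\R]=\zeta\F$. The proof of Proposition~\ref{prop:avg} gives $\E\|\B\R-\F\|_F^2=mk\phi(\eta)$. Hence $\Z\B\R/\zeta$ is an unbiased gradient estimate with variance at most $\|\Z\|_2^2\,mk\phi(\eta)/\zeta$. Unbiasedness and bounded variance are what the convergence proof in \cite{MR} requires. Here they hold without any symmetry assumption on $\A$.
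\end{remark}

For large $m$, one encoder serves all straggler sets. The proof of the next theorem is in Appendix~\ref{app:unif}.

\begin{thm}\label{thm:unif}
Let $t=\frac\gamma{\gamma-1}\eta$. For every assignment there is an encoding matrix $\B$ such that, for all $\cF$ of size $n-s$,
\[
\sqrt{\Err_\cF(\B)/(mk)}\le\sqrt{\phi(t)+\ell(\cF)}+C/\sqrt m .
\]
The constant $C$ depends only on $q$ and is bounded on compact subsets of $(0,1)$.
\end{thm}

\section{Lower Bound}
\label{sec:lb}

Proposition~\ref{prop:avg} uses a special encoder, and a decoder whose coefficients do not adapt to $\cF$. We now show that removing both restrictions gains almost nothing when the overlaps are small.

\begin{thm}\label{thm:lb}
Let $q\in(0,1)$, $\Lambda:=\ln(e\gamma/(mq))$ and $\epsilon:=(32\,\theta\Lambda/q)^{1/5}$. In the Bernoulli model, every encoding matrix $\B$ on the assignment $\A$ satisfies
\[
\frac{\E_\cF\Err_\cF(\B)}{mk}\ge\max\big\{\Phi_\A(\eta)-5\epsilon,\ (1-7\epsilon)\phi_0(\eta)\big\}.
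\]
\end{thm}

The proof has three stages. We first give up a small part of the objective to make the columns of $\B$ nearly orthogonal. Their Gram matrix may still be singular, so we then reveal a few stragglers, which destroy almost all near-dependencies. Finally, we show that the remaining stragglers force a variance on any decoder.

\subsection{Rescaling the encoding matrix}

\begin{lemma}\label{lem:scale}
Let $0<\epsilon<1$. Suppose that for each $i$, any $m$ of the vectors $\bb_{ij}$, $j\in\cN_i$, are linearly independent. Then there are matrices $0\prec\T_i\preceq\I_m$ and numbers $c_j>0$ with the following property. If $\tilde\B$ has blocks $\tilde\bb_{ij}=c_j\T_i^{1/2}\bb_{ij}$ and $\M=\tilde\B^T\tilde\B$, then
\[
\sum_i\tr(\I-\T_i)=\epsilon mk,\qquad \M(j,j)=1,\qquad\sum_{l\ne j}\M(j,l)^2\le\theta/\epsilon\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\epsilon mk/n$. For $\bz\in\mathbb R^n$, define
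\[
g(\bz)=\sum_i\ln\det\Big(\I+\sum_{j\in\cN_i}e^{z_j}\bb_{ij}\bb_{ij}^T\Big)-\alpha\sum_jz_j .
\]
By the Cauchy--Binet formula, the $i$-th determinant is a sum over the sets $\mathcal T\subseteq\cN_i$ with $|\mathcal T|\le m$. The term of $\mathcal T$ is $\exp(\sum_{j\in\mathcal T}z_j)$ times a Gram determinant, which is positive by assumption. The largest exponent is at least $\frac m\gamma\sum_{j\in\cN_i}\max\{z_j,0\}$. Since $m\delta/\gamma=mk/n$,
\[
g(\bz)\ge\text{const}+\sum_j\Big(\frac{mk}n\max\{z_j,0\}-\alpha z_j\Big).
\]
As $0<\alpha<mk/n$, the right side tends to infinity with $\|\bz\|$. So $g$ has a minimizer $\bz$. Put
\[
\T_i=\Big(\I+\sum_je^{z_j}\bb_{ij}\bb_{ij}^T\Big)^{-1},\qquad c_j^2=e^{z_j}/\alpha .
\]
The equation $\partial g/\partial z_j=0$ says that $\M(j,j)=\sum_i\|\tilde\bb_{ij}\|^2=1$. The definition of $\T_i$ gives
\[
\sum_l\tilde\bb_{il}\tilde\bb_{il}^T=(\I-\T_i)/\alpha\preceq\I/\alpha .
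\]
Taking traces and summing over $i$ yields $\sum_i\tr(\I-\T_i)=\alpha n=\epsilon mk$. For $l\ne j$, the sum $\M(j,l)=\sum_i\tilde\bb_{ij}^T\tilde\bb_{il}$ has at most $\lambda$ nonzero terms. By Cauchy--Schwarz,
\[
\sum_{l\ne j}\M(j,l)^2\le\lambda\sum_i\sum_l(\tilde\bb_{ij}^T\tilde\bb_{il})^2\le\frac\lambda\alpha\sum_i\|\tilde\bb_{ij}\|^2=\frac\theta\epsilon.\qedhere
\]
\end{proof}

\subsection{Removing near-dependencies}

\begin{lemma}\label{lem:dist}
Let $\epsilon,\rho,p\in(0,1)$. Let $\M\succeq0$ be an $n\times n$ matrix with unit diagonal and $\sum_{l\ne j}\M(j,l)^2\le\epsilon^2\rho$ for all $j$. Let $\cS_1,\cS_2$ be independent random subsets of $[n]$, each containing every index independently with probability $p$. There is a set $\cJ$, determined by $\cS_1$ and $\cS_2$, such that $\E|\cJ|\le\frac{2n}pe^{-p/(8\rho)}$ and
\[
\ba^T\M\ba\ge\frac{1-\epsilon}{1+16\rho/p}\,\ba(j)^2
\]
for every $j\notin\cJ$ and every $\ba\in\mathbb R^n$ that vanishes on $\cS_1\cup\cS_2$.
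\end{lemma}

\begin{proof}
Let the columns of $\U\in\mathbb R^{n\times L}$ be an orthonormal eigenbasis for the eigenvalues of $\M$ below $1-\epsilon$. If $L=0$, take $\cJ=\emptyset$. Otherwise, note that
\[
\M\succeq(1-\epsilon)(\I-\U\U^T),\qquad\U\U^T\preceq(\M-\I)^2/\epsilon^2 .
\]
By the second inequality, the rows $\bu_j^T$ of $\U$ satisfy $\|\bu_j\|^2\le\rho$. In particular $L\le\rho n$.

\emph{The first set.} Let $\bH=\sum_{j\in\cS_1}\bu_j\bu_j^T$, and let $\cZ$ be the span of its eigenvectors with eigenvalue below $p/2$. For independent random symmetric matrices $\Y_j$, \cite[Lemma 3.4]{tropp} states that $\E\tr\exp(\sum_j\Y_j)\le\tr\exp(\sum_j\ln\E e^{\Y_j})$. Take $\Y_j=-\bu_j\bu_j^T/\rho$ if $j\in\cS_1$, and $\Y_j=\mathbf 0$ otherwise. Since $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, we have $\ln\E e^{\Y_j}\preceq-(1-e^{-1})p\,\bu_j\bu_j^T/\rho$. As $\sum_j\bu_j\bu_j^T=\I$, it follows that
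\[
\E\dim\cZ\le e^{p/(2\rho)}\,\E\tr e^{-\bH/\rho}\le Le^{-(1/2-1/e)p/\rho}\le\rho n\,e^{-p/(8\rho)} .
\]

\emph{The second set.} Let $\cJ$ consist of those $j$ for which some $\bz\in\cZ$ satisfies
\[
(\bu_j^T\bz)^2>\rho\sum_{l\in\cS_2\setminus\{j\}}(\bu_l^T\bz)^2 .
\]
Consider the subspace $\{(\bu_l^T\bz)_{l\in\cS_2}:\bz\in\cZ\}$ of $\mathbb R^{\cS_2}$. If $j\in\cJ\cap\cS_2$, the orthogonal projection onto this subspace has $j$-th diagonal entry above $\rho/(1+\rho)\ge\rho/2$. Its trace is at most $\dim\cZ$, so $|\cJ\cap\cS_2|\le2\dim\cZ/\rho$. The event $j\in\cJ$ is independent of the event $j\in\cS_2$. Thus $p\,\E|\cJ|=\E|\cJ\cap\cS_2|\le2ne^{-p/(8\rho)}$.

\emph{The inequality.} We may assume that $j\notin\cJ\cup\cS_1\cup\cS_2$ and $\ba(j)=1$. Write $\bz=\U^T\ba=\bz_0+\bz_1$, with $\bz_0\in\cZ$ and $\bz_1\perp\cZ$. Let $\nu^2=\sum_{l\in\cS_1\cup\cS_2}(\bu_l^T\bz)^2$. Then $\nu^2\ge\bz^T\bH\bz\ge\frac p2\|\bz_1\|^2$. Since $\U$ is an isometry, $\sum_{l\in\cS_2}(\bu_l^T\bz_0)^2\le(\nu+\|\bz_1\|)^2$. Using $j\notin\cJ$, we get
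\[
|\bu_j^T\bz|\le\sqrt\rho\,(\nu+\|\bz_1\|)+\sqrt\rho\,\|\bz_1\|\le4\sqrt{\rho/p}\;\nu .
\]
Therefore
\[
\frac{\ba^T\M\ba}{1-\epsilon}\ge\|\ba-\U\bz\|^2\ge(1-\bu_j^T\bz)^2+\nu^2\ge\min_{w\in\mathbb R}\Big[(1-w)^2+\frac{pw^2}{16\rho}\Big]=\frac1{1+16\rho/p}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

We may assume $\epsilon<1/5$, since the bound is trivial otherwise. As an infimum of continuous functions, $\Err_\cF(\B)$ is upper semicontinuous in $\B$. A lower bound on a dense set of encoders therefore extends to all encoders, and we may assume the hypothesis of Lemma~\ref{lem:scale}.

Take $\T_i$, $\tilde\B$ and $\M$ from that lemma, and let $\tilde\F$ have blocks $\T_i^{1/2}$. Multiplying the $i$-th residual by $\T_i^{1/2}$ cannot increase its norm, and the factors $c_j$ can be absorbed into $\R$. Hence $\Err_\cF(\B)\ge\|\Y\|_F^2$, where $\Y=\tilde\B\R-\tilde\F$ and $\R=\R(\cF)$ minimizes $\|\Y\|_F$ among matrices whose rows vanish outside $\cF$.

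\emph{Step 1: Revealing a few stragglers.} Put $p=q\epsilon/2$ and $\rho=\theta/\epsilon^3=q\epsilon^2/(32\Lambda)$. Generate the straggler set as $\cS_1\cup\cS_2\cup\cS_3$. The three sets are independent, with inclusion probabilities $p$, $p$ and $q'$, where $(1-p)^2(1-q')=1-q$. Then
\[
\eta':=\frac{q'}{1-q'}=\frac{(1-p)^2}{1-q}-1\ge(1-\epsilon)\eta .
\]
Apply Lemma~\ref{lem:dist}. Since $\Lambda\ge1$, we have $16\rho/p\le\epsilon$ and $p/(8\rho)=2\Lambda/\epsilon\ge\Lambda-1+2/\epsilon$. Using $e^x\ge x^2$ for $x\ge0$,
\[
\frac{\delta\,\E|\cJ|}{mk}\le\frac{4\gamma}{mq\epsilon}\cdot\frac{mq}\gamma e^{-2/\epsilon}\le\epsilon .
\]
Let $e_i:=\tr(\I-\T_i)+|\cJ\cap\cN_i|$. We have shown that
\begin{equation}\label{eq:loss}
\E\sum_ie_i\le2\epsilon mk .
\end{equation}

\emph{Step 2: The variance of the decoder.} Condition on $\cS_1,\cS_2$, and let $\E'$ denote the expectation over $\cS_3$. Let $\bar\R=\E'\R$, with rows $\bar\br_j^T$. Let $\chi_j=\sqrt{\eta'}$ if $j\notin\cS_3$, and $\chi_j=-1/\sqrt{\eta'}$ otherwise. The functions $1,\chi_1,\dots,\chi_n$ are orthonormal, so Bessel's inequality gives
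\[
\E'\|\Y\|_F^2\ge\|\tilde\B\bar\R-\tilde\F\|_F^2+\sum_j\big\|\tilde\B\,\E'[\chi_j\R]\big\|_F^2 .
\]
The rows of $\E'[\chi_j\R]$ indexed by $\cS_1\cup\cS_2$ are zero. Its $j$-th row is $\sqrt{\eta'}\,\bar\br_j^T$, because $\br_j=\mathbf 0$ whenever $j\in\cS_3$. For $j\notin\cJ$, apply Lemma~\ref{lem:dist} to each column of this matrix. The $j$-th term of the sum is then at least $(1-\epsilon)^2\eta'\|\bar\br_j\|^2$. With $t:=(1-\epsilon)^3\eta$, we obtain
\begin{equation}\label{eq:ridge}
\E'\|\Y\|_F^2\ge\|\tilde\B\bar\R-\tilde\F\|_F^2+t\sum_{j\notin\cJ}\|\bar\br_j\|^2 .
\end{equation}

\emph{Step 3: Separating the subsets.} Write $\bar\br_j=\|\bar\br_j\|\bv_j$ with $\bv_j$ a unit vector, and put $\bw_{ij}=\|\bar\br_j\|\tilde\bb_{ij}$. The columns of $\tilde\B$ have unit norm, so $\|\bar\br_j\|^2=\sum_i\|\bw_{ij}\|^2$. The right side of \eqref{eq:ridge} thus equals
\[
\sum_i\Big[\Big\|\sum_{j\in\cN_i}\bw_{ij}\bv_j^T-\T_i^{1/2}\Big\|_F^2+t\sum_{j\in\cN_i\setminus\cJ}\|\bw_{ij}\|^2\Big].
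\]
Let $\bP_i$ project onto the orthogonal complement of $\{\bv_j:j\in\cJ\cap\cN_i\}$. Multiplying the $i$-th residual on the right by $\bP_i$ does not increase its norm, and it removes the terms with $j\in\cJ$. Minimizing over the other $\bw_{ij}$ is a ridge regression. Its value is given by the identity
\[
\min_\W\big(\|\W\V-\X\|_F^2+t\|\W\|_F^2\big)=\tr\big(\X(\I+\V^T\V/t)^{-1}\X^T\big),
\]
with $\X=\T_i^{1/2}\bP_i$ and $\V^T\V=\bP_i\bS_i\bP_i$. Consequently
\begin{equation}\label{eq:blocks}
\E'\|\Y\|_F^2\ge\sum_i\tr(\T_i\bH_i^\dagger),\qquad\bH_i:=\bP_i(\I+\bS_i/t)\bP_i,
\end{equation}
where $\dagger$ denotes the pseudoinverse.

\emph{Step 4: The two bounds.} Since $0\preceq\bH_i^\dagger\preceq\I$, we have $\tr(\T_i\bH_i^\dagger)\ge\tr\bH_i^\dagger-\tr(\I-\T_i)$. The matrix $\bH_i$ is a compression of $\I+\bS_i/t\succeq\I$ to a subspace of codimension at most $|\cJ\cap\cN_i|$. By Cauchy interlacing, $\tr\bH_i^\dagger\ge\tr(\I+\bS_i/t)^{-1}-|\cJ\cap\cN_i|$. The sum in \eqref{eq:blocks} is therefore at least $mk\Phi_\A(t)-\sum_ie_i$. By \eqref{eq:loss} and Lemma~\ref{lem:basic},
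\[
\E\|\Y\|_F^2/(mk)\ge(1-\epsilon)^3\Phi_\A(\eta)-2\epsilon\ge\Phi_\A(\eta)-5\epsilon .
\]

For the second bound, Cauchy--Schwarz gives
\[
(\tr\T_i\bP_i)^2\le\tr(\T_i\bH_i^\dagger)\tr(\T_i\bH_i)\le\tr(\T_i\bH_i^\dagger)\,(m+\gamma/t).
\]
Also $\tr\T_i\bP_i\ge m-e_i$. Average over $i$ and over $\cS_1,\cS_2$. By \eqref{eq:loss} and Jensen's inequality,
\[
\E\|\Y\|_F^2/(mk)\ge(1-2\epsilon)^2\phi_0(t)\ge(1-2\epsilon)^2(1-\epsilon)^3\phi_0(\eta)\ge(1-7\epsilon)\phi_0(\eta).
\]
This completes the proof.\hfill$\square$

\subsection{The optimal error}

\begin{thm}\label{thm:main}
For every sequence of systems that satisfies \eqref{eq:overlap} and has $s/n\to q\in(0,1)$,
\[
\cE_{\rm avg}=(1+o(1))\,\Phi_\A\Big(\frac q{1-q}\Big).
\]
\end{thm}

\begin{proof}
Recall that $n\to\infty$. The upper bound follows from Proposition~\ref{prop:avg} and Lemma~\ref{lem:basic}.

For the lower bound, fix $q_1\in(0,q)$ and let $\eta_1=q_1/(1-q_1)$. In the Bernoulli model with parameter $q_1$, the straggler set is uniform given its size, and this size exceeds $s$ with probability $e^{-\Omega(n)}$. Adding stragglers cannot reduce the error. Hence $\cE_{\rm avg}$ is at least the bound of Theorem~\ref{thm:lb} for $q_1$, minus $e^{-\Omega(n)}$. The correction is negligible, because $\Phi_\A(\eta_1)\ge\phi_0(\eta_1)\ge q_1m/\gamma\ge q_1/n$.

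By \eqref{eq:overlap}, $\epsilon\to0$. We may pass to a subsequence on which $m/\gamma$ converges. If the limit is positive, then $\Phi_\A(\eta_1)$ is bounded away from zero, and we use the first bound of Theorem~\ref{thm:lb}. If the limit is zero, then $\Phi_\A(\eta_1)=(1+o(1))\phi_0(\eta_1)$ by Lemma~\ref{lem:basic}, and we use the second. In both cases
\[
\cE_{\rm avg}\ge(1-o(1))\Phi_\A(\eta_1)\ge(1-o(1))\frac{\eta_1}\eta\Phi_\A(\eta).
\]
Now let $q_1\uparrow q$.
\end{proof}

\begin{remark}
The normalized lower bound of \cite{MR} is at most $2/\delta\le2\theta m/\gamma$, while $\Phi_\A(\eta)\ge qm/\gamma$. Under \eqref{eq:overlap}, Theorem~\ref{thm:main} therefore improves it by a factor that tends to infinity.
\end{remark}

\begin{remark}
Suppose that $m/\gamma\to\beta\in(0,1-q)$ and $\gamma\to\infty$. Then \eqref{eq:overlap} says that $\theta\to0$, and this cannot be weakened to $\theta=O(1)$. Indeed, fractional repetition splits the workers into groups of size $\gamma$ that hold identical data, so $\lambda=\delta$ and $\theta\to1/\beta$. Following \cite{kadhe20}, take $\bb_{ij}=\bv_j$ with the $\bv_j$ in general position. Every group with $m$ survivors is decoded exactly. Hence $\cE_{\rm avg}\to0$, although $\Phi_\A(\eta)\ge q\beta-o(1)$.
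\end{remark}

\section{Optimal Error for Structured Assignments}
\label{sec:eval}

When $m=o(\gamma)$, the leading term does not depend on the assignment.

\begin{cor}
Assume the hypotheses of Theorem~\ref{thm:main} and $m=o(\gamma)$. Then
\[
\cE_{\rm avg}=(1+o(1))\frac{mq}{\gamma(1-q)} .
\]
If $\A$ is a BIBD, or if $\sigma_2^2=o(m\delta)$, then the same formula holds for $\cE_{\rm fix}$. If in addition $m^2/\gamma\to\infty$, then it holds for $\cE_{\rm wc}$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:basic}, both $\Phi_\A(t)$ and $\phi(t)$ are $(1+o(1))m\eta/\gamma$ whenever $t\to\eta$. Theorem~\ref{thm:main} gives the first claim and all the lower bounds. If $\sigma_2^2=o(m\delta)$, then $\max_\cF\ell(\cF)=o(m/\gamma)$. So Corollary~\ref{cor:ub} gives the second claim in both cases. If $m^2/\gamma\to\infty$, then $1/m=o(m/\gamma)$, and a BIBD also has $\sigma_2^2\le\delta=o(m\delta)$. Theorem~\ref{thm:unif} then gives the third claim.
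\end{proof}

For comparison, on a BIBD the right side of \eqref{eq:old}, divided by $mk$, equals
\[
1-\frac{\gamma(1-q)}{m+(\gamma-1)(n-s-1)/(n-1)} .
\]
When $\gamma=o(n)$, this is asymptotic to $(m-1+q)/(m-1+q+\gamma(1-q))$. It gives the entries of Table~\ref{tab:main}.

When $m/\gamma\to\beta\in(0,1]$, the assignment does matter. Let $\phi_\star$ be the positive root of $f=\beta(1-f)(\eta+f)$, that is,
\begin{equation}\label{eq:star}
\phi_\star=\frac{\sqrt{(1-\beta+\beta\eta)^2+4\beta^2\eta}-(1-\beta+\beta\eta)}{2\beta}.
\end{equation}

\begin{thm}\label{thm:mp}
Suppose that $m\to\infty$, $m/\gamma\to\beta\in(0,1]$, $\gamma=o(n)$ and $s/n\to q\in(0,1)$.
\begin{enumerate}
\item[(a)] Every sequence of BIBDs has $\cE_{\rm wc}\le\phi_\star+o(1)$.
\item[(b)] For complete designs, $\cE_{\rm avg}$, $\cE_{\rm fix}$ and $\cE_{\rm wc}$ all converge to $\phi_\star$.
\item[(c)] For random assignments with $k/n\to\infty$, all three converge to $\phi_\star$ in probability.
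\end{enumerate}
\end{thm}

\begin{proof}
(a) For independent uniform unit vectors, the Marchenko--Pastur theorem \cite{MP} states that $\frac1m\E\tr(\bS_1+\eta\I)^{-1}$ converges to the positive solution $g$ of $1/g=\eta+1/(\beta(1+g))$. Substituting $f=\eta g$ shows that $\phi(\eta)\to\phi_\star$. By Theorem~\ref{thm:unif} and Lemma~\ref{lem:basic}, $\cE_{\rm wc}\le\phi_\star+o(1)$ whenever $\max_\cF\ell(\cF)\to0$. A BIBD has $\ell(\cF)\le\eta/\gamma$.

(b) Condition \eqref{eq:overlap} holds. By (a) and Theorem~\ref{thm:main}, it suffices to prove $\Phi_\A(\eta)\ge\phi_\star-o(1)$. Fix unit vectors $\bv_1,\dots,\bv_n$. For a multiset $\cN$ of $\gamma$ workers, let
\[
h(\cN)=\frac1m\tr\Big(\I+\frac1\eta\sum_{j\in\cN}\bv_j\bv_j^T\Big)^{-1}.
\]
By interlacing, replacing one element of $\cN$ changes $h$ by at most $1/m$. Draw $\gamma$ workers independently and uniformly. Lemma~\ref{lem:mp} in Appendix~\ref{app:mp} gives $\E h\ge\phi_\star-o(1)$, uniformly in the vectors. Redrawing the repeated workers produces a uniform $\gamma$-subset, and the expected number of repeats is at most $\gamma^2/n=o(m)$. Hence a uniform $\gamma$-subset satisfies
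\begin{equation}\label{eq:subset}
\E h(\cN)\ge\phi_\star-o(1),
\end{equation}
again uniformly in the vectors. For the complete design, this is the required bound.

(c) By the arguments above, it suffices to show that, in probability, $\theta\to0$, $\max_\cF\ell(\cF)\to0$ and $\Phi_\A(\eta)\ge\phi_\star-o(1)$. Note that $\delta/\gamma=k/n\to\infty$. Fix $u\in(0,1)$.

In each permutation, two given workers share a group with probability at most $\gamma/n$. Since $\gamma^2\le4^\delta$ eventually,
\[
\Pr(\lambda\ge u\delta)\le n^22^\delta(\gamma/n)^{u\delta}\le8^\delta(\gamma/n)^{u\delta-2}\to0 .
\]
Thus $\theta=\lambda\gamma/(m\delta)\to0$.

For the other two claims we use Azuma's inequality for permutations \cite[Ch.~4]{ledoux}. Suppose that a function of the $\delta$ permutations changes by at most $c$ under any transposition in one of them. Then it deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2n\delta c^2))$.

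A transposition alters at most two groups, each in one element. For fixed $\cF$, it changes $\ell(\cF)$ by $O(1/(\gamma k))$. For fixed vectors, it changes $\frac1k\sum_ih(\cN_i)$ by at most $2/(mk)$. Both changes are $O(1/(n\delta))$, so both deviation probabilities are $e^{-\Omega(u^2n\delta)}$.

We have $\E\ell(\cF)\le\eta/\gamma$, and there are at most $2^n$ sets $\cF$. A union bound gives $\max_\cF\ell(\cF)\le u+o(1)$ with probability tending to one.

The sphere has a $u$-net of size at most $(3/u)^m$, and $mn=o(n\delta)$. By \eqref{eq:subset} and a union bound, with probability tending to one, $\frac1k\sum_ih(\cN_i)\ge\phi_\star-u-o(1)$ for all choices of the $n$ vectors from the net. Rounding arbitrary vectors to the net changes $\bS_i$ by at most $2u\gamma$ in trace norm. It therefore changes $h(\cN_i)$ by at most $2u\gamma/(m\eta)=O(u)$. Since $u$ was arbitrary, the claim follows.
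\end{proof}

\begin{example}
The optimum is not determined by $(n,k,\gamma,\delta)$. Let $m$ divide $\gamma$, and let $\delta$ be a prime with $\delta/\gamma\to\infty$. The workers are the pairs $(c,z)\in[\gamma]\times\mathbb F_\delta$. Subset $(a,b)\in\mathbb F_\delta^2$ is stored at the workers $(c,a+bc)$. This transversal design has $\lambda=1$ and satisfies \eqref{eq:overlap}. Give worker $(c,z)$ the standard basis vector whose index is congruent to $c$ modulo $m$. Then $\bS_i=(\gamma/m)\I$ for every $i$, so $\Phi_\A=\phi_0$. By Theorem~\ref{thm:main}, $\cE_{\rm avg}\to\beta\eta/(1+\beta\eta)$. A random assignment with the same four parameters has $\cE_{\rm avg}\to\phi_\star$.
\end{example}

The limits can be compared through $\psi(x)=\beta x/(1+\beta x)$. The transversal design has optimal average error $\psi(\eta)$. The optimum in Theorem~\ref{thm:mp} satisfies $\phi_\star=\psi(\eta+\phi_\star)$. The bound \eqref{eq:old} on a BIBD tends to $\psi(\eta+1)$. Since $0<\phi_\star<1$, these three values are strictly increasing. Table~\ref{tab:num} evaluates them.

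\begin{table}[t]
\centering
\caption{Limiting normalized errors, computed from the closed forms.}
\label{tab:num}
\begin{tabular}{ccccc}
\toprule
$\beta$ & $q$ & Bound \eqref{eq:old} on a BIBD & Optimum, complete or random & Average optimum, transversal\\
\midrule
$1/4$ & $0.10$ & $0.217$ & $0.035$ & $0.027$\\
$1/4$ & $0.25$ & $0.250$ & $0.097$ & $0.077$\\
$1/2$ & $0.10$ & $0.357$ & $0.092$ & $0.053$\\
$1/2$ & $0.25$ & $0.400$ & $0.215$ & $0.143$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
\label{sec:concl}

On an assignment with small overlaps, designing an encoder for random stragglers reduces to choosing one unit vector per worker. Local ridge filters and a decoder with fixed coefficients are then asymptotically optimal among all encoding and decoding matrices.

Several questions remain. The constants in Theorem~\ref{thm:lb} are too weak for small clusters, and we do not know whether the logarithm in \eqref{eq:overlap} is needed. Our worst-case results match the lower bound only in the cases of Section~\ref{sec:eval}, all of which have $m^2/\gamma\to\infty$. Finally, \eqref{eq:Phi} is a nonconvex problem. Random vectors solve it asymptotically when $m=o(\gamma)$ and in cases (b) and (c) of Theorem~\ref{thm:mp}, but we have no efficient method for a general assignment.

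\appendices

\section{Proof of Theorem~\ref{thm:unif}}
\label{app:unif}

Below, $C$ and $c$ are positive constants that depend only on $q$, uniformly on compact subsets of $(0,1)$. Let $\V\in\mathbb R^{\gamma\times m}$ have independent uniform unit rows, and let $\G=(\V^T\V+t\I)^{-1}$. We use two standard facts.
\begin{enumerate}
\item[(i)] There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2e^{-u^2}$, all singular values of $\sqrt m\,\V$ lie within $C_0(\sqrt m+u)$ of $\sqrt\gamma$ \cite[Theorem 4.6.1]{vershynin}.
\item[(ii)] If $f$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(|f(\V)-\E f(\V)|>u)\le2e^{-cmu^2/L^2}$. This follows from the logarithmic Sobolev inequality on the sphere by tensorization \cite[Ch.~5]{ledoux}.
\end{enumerate}

Apply (i) with $u=\sqrt\gamma/(4C_0)$, and let $\Omega$ be the set of $\V$ for which its conclusion holds. Then $\Pr(\V\notin\Omega)\le2e^{-c\gamma}\le C/m$. On $\Omega$,
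\begin{equation}\label{eq:good}
\|\V\|_2^2\le C\gamma/m,\qquad\|\G\|_2\le Cm/\gamma .
\end{equation}
For the second bound, if $\gamma\ge16C_0^2m$ then $\V^T\V\succeq\frac\gamma{4m}\I$. Otherwise $\|\G\|_2\le1/\eta\le Cm/\gamma$.

For each of the $2^\gamma$ diagonal matrices $\D$ with diagonal entries in $\{0,1/(1-q)\}$, define
\[
f_\D(\V)=\|\G\V^T\D\V-\I\|_F,\qquad\mu_\D=(\E f_\D^2)^{1/2}.
\]
On $\Omega$ we have $f_\D\le C\sqrt m$. For $\V,\V'\in\Omega$, the resolvent identity and \eqref{eq:good} give
\begin{align*}
|f_\D(\V)-f_\D(\V')|&\le\|\G-\G'\|_F\|\V^T\D\V\|_2+\|\G'\|_2\|\V^T\D\V-\V'^T\D\V'\|_F\\
&\le C\sqrt{m/\gamma}\,\|\V-\V'\|_F .
\end{align*}
Extend $f_\D$ from $\Omega$ to a function $\tilde f_\D$ with the same Lipschitz constant and with values in $[0,C\sqrt m]$. Then $\E\tilde f_\D\le\mu_\D+C\sqrt m\Pr(\V\notin\Omega)\le\mu_\D+C$. By (ii) and a union bound,
\[
\Pr\Big(\max_\D|\tilde f_\D-\E\tilde f_\D|>u\Big)\le2^{\gamma+1}e^{-c\gamma u^2}.
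\]
So the second moment of this maximum is at most $C$.

Now draw $\B$ as in Theorem~\ref{thm:ub}, and let $\V_i$ have rows $\bv_j^T$, $j\in\cN_i$. Whenever $\V_i\notin\Omega$, replace all coefficients $\bb_{ij}$ of subset $i$ by zero. For a set $\cF$, let $\D_i$ be the diagonal matrix of the weights of the uniform decoder on $\cN_i$. The residual of subset $i$ has norm $\tilde f_{\D_i}(\V_i)$ if $\V_i\in\Omega$, and $\sqrt m$ otherwise. In both cases the norm is at most $\mu_{\D_i}+\xi_i$, where
\[
\xi_i=C+\max_\D|\tilde f_\D(\V_i)-\E\tilde f_\D|+\sqrt m\,1\{\V_i\notin\Omega\}.
\]
The variable $\xi_i$ does not depend on $\cF$, and $\E\xi_i^2\le C$. Fix a realization with $\sum_i\xi_i^2\le Ck$. The triangle inequality gives, for every $\cF$,
\[
\sqrt{\Err_\cF(\B)}\le\Big(\sum_i\mu_{\D_i}^2\Big)^{1/2}+\sqrt{Ck}.
\]
The sum $\sum_i\mu_{\D_i}^2$ is the expected error of the unmodified encoder under the uniform decoder. By Corollary~\ref{cor:ub}(a), it is at most $mk(\phi(t)+\ell(\cF))$. Divide by $\sqrt{mk}$.\hfill$\square$

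\section{A Bound for Independent Unit Vectors}
\label{app:mp}

For isotropic vectors, lower bounds of Marchenko--Pastur type follow from a leave-one-out argument \cite{mourtada}. The vectors of an encoder need not be isotropic, so we leave out two.

\begin{lemma}\label{lem:mp}
Let $\bv_1,\dots,\bv_\gamma$ be i.i.d.\ unit vectors in $\mathbb R^m$ with an arbitrary distribution. Let $f=\frac1m\E\tr(\I+\frac1\eta\sum_j\bv_j\bv_j^T)^{-1}$ and $D=m(1-f)$. Then
\begin{equation}\label{eq:D}
D+\Big(1-\frac1\gamma\Big)\frac{D^2}{m-D+2}\le\frac{\gamma-D}\eta .
\end{equation}
Consequently, if $m\to\infty$ and $m/\gamma\to\beta>0$, then $f\ge\phi_\star-o(1)$, uniformly in the distribution.
\end{lemma}

\begin{proof}
Let $\W$ have rows $\bw_j^T=\bv_j^T/\sqrt\eta$, and let $\bP=(\I_\gamma+\W\W^T)^{-1}$. The matrices $\W\W^T$ and $\W^T\W$ have the same nonzero eigenvalues. Hence $\E\tr\bP=\gamma-D$, and by exchangeability
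\begin{equation}\label{eq:offdiag}
D=\E\tr(\bP\W\W^T)=\frac{\gamma-D}\eta+\gamma(\gamma-1)\,\E[\bP(1,2)\,\bw_1^T\bw_2].
\end{equation}
Let $\K=(\I+\sum_{j\ge3}\bw_j\bw_j^T)^{-1}$, $h_a=\bw_a^T\K\bw_a$ and $g=\bw_1^T\K\bw_2$. By the Schur complement formula, the leading $2\times2$ block of $\bP$ is the inverse of $\left[\begin{smallmatrix}1+h_1&g\\g&1+h_2\end{smallmatrix}\right]$. Thus $\bP(1,1)\ge1/(1+h_1)$, and
\[
-\bP(1,2)=\sum_{r\ge0}\frac{g^{2r+1}}{(1+h_1)^{r+1}(1+h_2)^{r+1}} .
\]
The series converges uniformly, since $g^2\le h_1h_2$ and $h_a\le1/\eta$. Given $\K$, the vectors $\bw_1,\bw_2$ are i.i.d. The conditional mean of $\bw_1^T\bw_2$ times the $r$-th term is therefore
\[
\Big\|\E\Big[\frac{\bw_1\otimes(\K^{1/2}\bw_1)^{\otimes(2r+1)}}{(1+h_1)^{r+1}}\,\Big|\,\K\Big]\Big\|^2\ge0 .
\]
Keep only the term $r=0$, and put $\boldsymbol\Sigma=\E[\bw_1\bw_1^T/(1+h_1)\mid\K]$. By Cauchy--Schwarz,
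\[
-\E[\bP(1,2)\,\bw_1^T\bw_2]\ge\E\|\boldsymbol\Sigma\K^{1/2}\|_F^2\ge\frac{(\E\tr\boldsymbol\Sigma\K)^2}{\E\tr\K}.
\]
Here $\E\tr\boldsymbol\Sigma\K=\E[h_1/(1+h_1)]\ge1-\E\bP(1,1)=D/\gamma$. By interlacing, $\E\tr\K\le m-D+2$. Substituting into \eqref{eq:offdiag} proves \eqref{eq:D}.

Divide \eqref{eq:D} by $m$ and pass to the limit. Every limit point $f$ is positive and satisfies $(1-f)/f\le(1/\beta-1+f)/\eta$. Equivalently, $f\ge\beta(1-f)(\eta+f)$, which means that $f\ge\phi_\star$.
\end{proof}

\end{document}
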